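# Bounded Shor relaxations that are exact for every objective: a classification for quadratic equalities and strictly feasible inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Gabl proved that a bounded Shor relaxation of a homogeneous quadratically constrained problem is exact for every objective if at most two constraints can be binding at a feasible matrix. We replace this sufficient condition by a necessary and sufficient one. We allow finitely many quadratic equalities and inequalities with arbitrary right-hand sides. We assume that the relaxation is bounded and that some feasible point satisfies all inequalities strictly. After homogenization, the equalities must define a linear join of varieties of minimal degree. The inequalities may cut or subdivide only its linear components, and must do so independently on each. On a linear component they split into non-intersecting blocks of five explicit types, two of which come from the three-dimensional octahedron and cube.

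**Keywords** Quadratic optimization · Shor relaxation · S-Lemma · Rank-one generated cones · Varieties of minimal degree

## 1 Introduction and outline

### 1.1 The Shor relaxation

Given symmetric matrices $A_i$ and numbers $b_i$, indexed by disjoint finite sets $I$ and $J$, put

$$
\begin{aligned}
\mathcal F&=\{x\in\mathbb R^n: x^\top A_ix\le b_i\ (i\in I),\ x^\top A_ix=b_i\ (i\in J)\},\\
\mathcal F_{\rm Shor}&=\{X\succeq0: A_i\bullet X\le b_i\ (i\in I),\ A_i\bullet X=b_i\ (i\in J)\}.
\end{aligned}
$$

We call the relaxation *exact* if $\inf_{\mathcal F}x^\top Qx=\inf_{\mathcal F_{\rm Shor}}Q\bullet X$ for every symmetric $Q$. If $\mathcal F_{\rm Shor}$ is bounded, this means that its extreme points have rank at most one. Problems with linear terms are included by adding a variable $x_0$ and the equality $x_0^2=1$. We determine all exact relaxations under the following assumption.

**Assumption 1** The set $\mathcal F_{\rm Shor}$ is bounded and different from $\{0\}$, and some $x\in\mathcal F$ satisfies all inequalities strictly.

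No regularity is required of the equalities.

### 1.2 Inequality constraints

Let $J=\emptyset$. Using the rank bound of Pataki (1998), Bomze and Gabl (2021, Theorem 3) proved that a bounded relaxation is exact if no feasible matrix makes three constraints binding. They deduced an S-Lemma for several constraints. Related non-intersection conditions appear in Yang et al. (2018), Joyce and Yang (2024), Arima et al. (2024) and Kojima et al. (2025). All of these are sufficient conditions.

Argue et al. (2023) characterized the rank-one generated cones defined by two homogeneous inequalities. They also showed that any number of inequalities with a common linear factor define such a cone. For three constraints and a fixed objective, Ai et al. (2023) gave a necessary and sufficient test.

### 1.3 Equality constraints

Cones defined by equalities alone were studied by Agler et al. (1988) and Hildebrand (2016). Building on Blekherman et al. (2016), Blekherman et al. (2017) classified the rank-one generated ones. These results do not cover mixed problems. Indeed, inequalities can make an inexact system of equalities exact (see Example 1).

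### Contribution

- In Sect. 3 we translate exactness, under Assumption 1, into a property of one or two subdivisions of a matrix cone.
- In Sect. 4 we show that strictly feasible inequalities cannot repair inexact equalities (Lemma 3). In an exact problem they act only on the linear components of the equality variety, and separately on each (Theorem 4).
- In Sect. 5 we classify the strictly feasible exact subdivisions on a linear component (Theorem 12).
- In Sect. 6 we combine these results into a characterization of exactness under Assumption 1 (Theorem 13). Consequences include a converse to the theorem of Bomze and Gabl under a rank condition, and a result on the $\ell_1$-ball with complementarity constraints.

## 2 Notation and preliminaries

We identify $A\in\mathcal S^n$ with the form $A(x)=x^\top Ax$. Thus a product $\ell m$ of linear forms is an element of $\mathcal S^n$. We write $A\bullet X=\operatorname{trace}(AX)$ and $\pm P=P\cup(-P)$. A point is *generic* if it avoids finitely many proper algebraic subsets determined by the data.

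For a closed cone $K\subseteq\mathbb R^n$, let $\mathcal{CPP}(K)$ be the convex cone generated by the matrices $xx^\top$, $x\in K$. It is closed, and its dual is denoted by $\mathcal{COP}(K)$. For a closed convex cone $D\subseteq\mathcal S^n_+$ put $K(D)=\{x:xx^\top\in D\}$. We call $D$ *rank-one generated* (ROG) if $D=\mathcal{CPP}(K(D))$. Faces of ROG cones are ROG.

The *hollow* of a form $E$ is $\{x:E(x)<0\}$. The *essential dimension* of a polyhedral cone is its dimension modulo its lineality space, and extreme rays are understood modulo that space. We use three standard facts.

**(F1)** A hollow is connected in projective space, since it deformation retracts onto the negative eigenspace.

**(F2)** For indefinite $E$, the cone $\{X\succeq0:E\bullet X\ge0\}$ is ROG and has dual $\mathcal S^n_++\mathbb R_+E$ (Yakubovich 1971; Sturm and Zhang 2003). Two forms with disjoint hollows have a positive semidefinite convex combination (Yuan 1990).

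**(F3)** A polyhedral cone of essential dimension at least two is generated by its facets. In essential dimension at least three, every extreme ray lies in at least two facets, so any one facet may be omitted.

A *real variety of minimal degree* is the cone of real points of an irreducible real projective variety whose real points are Zariski dense and whose degree is one plus its codimension in its span. Linear subspaces are examples. These varieties are cones over smooth varieties (Eisenbud and Harris 1987), so each of their nonempty relatively open subsets is Zariski dense.

Consider an irredundant union $V=V_1\cup\dots\cup V_s$ of such varieties, with spans $U_j$. It is a *linear join* with *components* $V_j$ if

$$
W_j:=(U_1+\dots+U_{j-1})\cap U_j\subseteq(V_1\cup\dots\cup V_{j-1})\cap V_j\qquad(j\ge2).\tag{1}
$$

**Theorem 1** *Let $\mathcal L\subseteq\mathcal S^n$ be a subspace such that $\mathcal L^\perp$ contains a positive definite matrix. Then $\mathcal S^n_+\cap\mathcal L^\perp$ is ROG if and only if $\mathcal L$ is the space of all quadratic forms vanishing on a linear join $V$ that spans $\mathbb R^n$. In that case $V$ is the common zero set of $\mathcal L$.*

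*Proof* Combine Blekherman et al. (2017, Theorem 20) with the description of reduced 2-regular schemes in Eisenbud et al. (2006). □

Each subspace $W_j$ lies in an earlier component. Choose one, call it *adjacent* to $V_j$, and call $W_j$ their *junction*. This makes the components into a tree.

Any ordering in which each component after the first is adjacent to an earlier one again satisfies (1). Indeed, each of the new intersections contains the corresponding junction, and in every ordering their dimensions sum to $\sum_j\dim U_j-\dim\sum_jU_j$. Starting the ordering with adjacent components $V_a,V_b$ gives

$$
V\cap(U_a+U_b)=V_a\cup V_b.\tag{2}
$$

By induction on (1), forms on the $U_j$ that agree on all junctions extend to a common form on $\mathbb R^n$.

## 3 From relaxations to subdivisions

A *system* $(\mathcal A,\mathcal B,\mathcal L)$ consists of finite sets $\mathcal A\ne\emptyset$ and $\mathcal B$ of forms, and a subspace $\mathcal L\subseteq\mathcal S^n$. Put

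$$
\Sigma=\mathcal S^n_+\cap\mathcal L^\perp,\qquad V=K(\Sigma),\qquad C=\{X\in\Sigma:B\bullet X\le0\ \ \forall B\in\mathcal B\}.
$$

Let $\gamma(X)=\max_{A\in\mathcal A}A\bullet X$ on $C$ and $\gamma=+\infty$ elsewhere, and put $f(x)=\gamma(xx^\top)$. A form attaining the maximum is *active*. The *cell* of $A$ is the set of $X\in C$ at which $A$ is active.

The system is *strictly feasible* if some $p\in V$ has $B(p)<0$ for all $B\in\mathcal B$. It is *exact* if all cells are ROG. Equivalently, every $X\in C$ can be written as

$$
X=\sum_l y_ly_l^\top\quad\text{with}\quad\gamma(X)=\sum_l f(y_l).\tag{3}
$$

Thus exactness depends only on $\gamma$, implies that $C$ is ROG, and survives restriction to a subspace of $\mathbb R^n$.

We associate systems with $\mathcal F$ as follows.

- Suppose $b_j\ne0$ for some $j\in J$. Take $\mathcal A=\{0\}$. The forms $A_i-(b_i/b_j)A_j$ make up $\mathcal B$ for $i\in I$ and span $\mathcal L$ for $i\in J$.
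- Otherwise let $\mathcal L=\operatorname{span}\{A_i:i\in J\}$ and
$$
\mathcal A^\pm=\{A_i/|b_i|:\pm b_i>0\},\qquad\mathcal B=\{A_i:i\in I,\ b_i=0\}\cup(\mathcal A^++\mathcal A^-).
$$
Take $(\mathcal A^+,\mathcal B,\mathcal L)$ and, if $\mathcal A^-\ne\emptyset$, also $(\mathcal A^-,\mathcal B,\mathcal L)$.

**Lemma 2** *Under Assumption 1 the associated systems are strictly feasible, and the relaxation is exact if and only if they are exact.*

*Proof* The point in Assumption 1 shows strict feasibility.

In the first case, $A_j\bullet X/b_j>0$ on $C\setminus\{0\}$. Otherwise this function would vanish somewhere on a segment to a feasible matrix, giving a recession direction of $\mathcal F_{\rm Shor}$. So $\mathcal F_{\rm Shor}$ is a base of $C$.

In the second case, boundedness shows that $\mathcal A^+\ne\emptyset$ and that $\gamma^+>0$ at nonzero feasible matrices. A nonzero $X\in C$ with $\gamma^+(X)=0$ would be a recession direction. By continuity, $\gamma^+>0$ on $C\setminus\{0\}$. If $\mathcal A^-\ne\emptyset$, then also $\gamma^-\le-\gamma^+$ there. Hence the nonempty faces $\{A_i\bullet X=b_i\}$ of $\mathcal F_{\rm Shor}$ with $b_i\ne0$ are bases of the nonzero cells. They contain all nonzero extreme points, because any other feasible matrix can be scaled up and down. □

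Now consider a strictly feasible system with $\mathcal L=\{0\}$, so that $C$ has interior points. We discard forms whose cells have empty interior, which does not change $\gamma$. Each cell has an irredundant description

$$
D=\{X\succeq0:E\bullet X\ge0\ \text{ for all wall forms }E\text{ of }D\}.
$$

These *wall forms* are indefinite and unique up to positive factors. The *wall* of $E$ is $\{X\in D:X\succ0,\ E\bullet X=0\}$.

A wall is *outer* if $-E\in\mathcal B$ up to scaling. Otherwise it is *inner*. Then $E=A-A'$ up to scaling, where $D$ is the cell of $A$ and the cell $D'$ of $A'$ has wall form $-E$. This *neighbour* satisfies $D\cap E^\perp=D'\cap E^\perp$. Any two cells are linked by a chain of neighbours. The forms of the cells and the negatives of the outer wall forms give the unique *minimal description* of $\gamma$.

## 4 Exactness in the presence of equalities

We first show that the equalities must be exact on their own.

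**Lemma 3** *If a system is strictly feasible and $C$ is ROG, then $\Sigma$ is ROG.*

*Proof* We may assume $\mathcal B\ne\emptyset$, so that a strictly feasible point $p$ is nonzero. Suppose $\Sigma$ has an extreme matrix $Y$ of rank $r\ge2$, with range $R$. Extremality gives $R\cap V=\{0\}$. Restrict everything to $R\oplus\mathbb Rp$, with coordinates $(u,t)$ in which $Y$ is the identity on $R$. Let $M=\mathcal L^\perp$, and let $\pi(X)$ be the $R$-block of $X$.

By extremality, the restrictions of $\mathcal L$ to $R$ are all traceless forms. These have no common nonzero complex zero. The complex projective variety of $\mathcal L$ therefore misses the hyperplane $t=0$, and so is finite. Thus $V$ consists of the lines through finitely many points $(u_l,1)$.

If $X\in M$ and $\pi(X)\succ0$, then $X+\tau pp^\top\in C$ for large $\tau$. Taking $X=Y$ shows that the $u_l$ span $R$. So the off-diagonal block maps $M$ onto $R$, with $Y$ and $pp^\top$ in its kernel. Hence $\dim M\ge r+2$.

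The same observation, with closure, shows that $\pi(M)\cap\mathcal S^r_+$ is generated by the finitely many $u_lu_l^\top$. From a nonzero element we can subtract a multiple of a generator until the rank drops. Every element is therefore a combination of at most $r$ generators, and $\dim\pi(M)\le r$.

Consequently $M$ contains $wp^\top+pw^\top$ for some $0\ne w\in R$. For small $\varepsilon>0$,

$$
pp^\top+\varepsilon(wp^\top+pw^\top)+\varepsilon^2\|w\|^2Y\in C.
$$

Decomposing this matrix gives $c_l\ge0$ with $\sum c_lu_l=\varepsilon w$ and $\sum c_l\|u_l\|^2=r\varepsilon^2\|w\|^2$. If $\delta$ is the smallest nonzero $\|u_l\|$, it follows that $r\varepsilon^2\|w\|^2\ge\delta\varepsilon\|w\|$. This fails for small $\varepsilon$. □

We can now describe how equalities and inequalities interact.

**Theorem 4** *Let $(\mathcal A,\mathcal B,\mathcal L)$ be strictly feasible, and let $\Sigma$ contain a positive definite matrix. The system is exact if and only if both of the following hold.*

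*(i) $\mathcal L$ is the space of all quadratic forms vanishing on a linear join $V=V_1\cup\dots\cup V_s$.*

*(ii) There are a form $A_0$ and, for each linear component $V_j$, a system $(\mathcal A_j,\mathcal B_j,\mathcal L)$ with function $\gamma_j$, such that*

$$
\gamma(X)=A_0\bullet X+\sum_{V_j\text{ linear}}\gamma_j(X)\qquad(X\in\Sigma).\tag{4}
$$

*The forms in $\mathcal A_j\cup\mathcal B_j$ vanish on all other components, and their restrictions to $V_j$ form a strictly feasible exact system.*

*Proof* Assume (i) and (ii). By Theorem 1, each $X\in C$ is a sum of matrices $X_j\in\mathcal{CPP}(V_j)$. For linear $V_j$ we have $\gamma_j(X)=\gamma_j(X_j)$. Decomposing these $X_j$ by exactness, and the others arbitrarily within $V_j$, gives (3).

Conversely, let the system be exact. Lemma 3 and Theorem 1 give (i). Put $K=K(C)$. A plane through two independent points of $V$ either lies in $V$ or meets it in just two lines. So (3) implies:

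(∗) If $p,q\in V$ span a plane not contained in $V$, and $pp^\top+\varepsilon qq^\top\in C$ for some $\varepsilon>0$, then $p,q\in K$ and some form is active at both.

All forms active at a generic feasible point of a component agree on that component. Every $B\in\mathcal B$ that vanishes at such a point vanishes on the component.

*Step 1: at most one component is cut.* Suppose $Z=V\setminus K\ne\emptyset$, and let $O$ be the set of strictly feasible points. Both sets are open in $V$. For $p\in O$ and $q\in Z$, (∗) forces $\operatorname{span}(p,q)\subseteq V$. Thus $p+\varepsilon q\in O$ and $q+\varepsilon p\in Z$ for small $\varepsilon$, so $O$ and $Z$ span the same subspace $U$. Since $p^\top Lq=0$ for all $L\in\mathcal L$, we have $U\subseteq V$.

By Zariski density, a component meeting $Z$ lies in $U$, and hence equals $U$. So all components lie in $K$, except possibly one linear component containing $O$. In particular, the minimal description of $\gamma$ on each linear component is strictly feasible.

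*Step 2: nonlinear components are not subdivided.* Let $V_j$ be nonlinear. Any two nonempty open subsets of $V_j$ contain generic points spanning a plane not contained in $V$, for otherwise $\mathcal L$ would vanish on $U_j$. By (∗) and continuity, a single form of $\mathcal A$ is active on all of $V_j$, and hence on $\mathcal{CPP}(V_j)$.

*Step 3: junctions.* Let $V_a,V_b$ be adjacent, with junction $W$. By (2), statement (∗) applies to any generic feasible $p\in V_a$ and $q\in V_b$. Hence all forms active at such points have the same restriction to $W$. One of the two components lies in $K$, so by continuity this restriction is $f|_W$.

Now let $V_a$ be linear, and fix such a $q$. Let $\gamma_q\le\gamma$ be defined by the forms active at $q$ and those $B\in\mathcal B$ with $B(q)=0$. Take $Y\in\mathcal{CPP}(V_a)$ with $\gamma_q(Y)<\infty$. For small $\varepsilon>0$, the matrix $X=qq^\top+\varepsilon Y$ satisfies $\gamma(X)=f(q)+\varepsilon\gamma_q(Y)$.

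In (3) write $y_l=w_l+t_lq$ with $w_l\in V_a$. Then

$$
\sum t_l^2=1,\qquad\sum t_lw_l=0,\qquad\sum w_lw_l^\top=\varepsilon Y.
$$

By (2), $w_l\in W$ whenever $t_l\ne0$. For $A$ active at $q$ we obtain

$$
\sum_{t_l\ne0}f(y_l)\ge\sum_{t_l\ne0}A(y_l)=f(q)+\sum_{t_l\ne0}f(w_l).
$$

Adding the terms with $t_l=0$ and using subadditivity gives $\gamma(X)\ge f(q)+\varepsilon\gamma(Y)$. Thus $\gamma=\gamma_q$ on $\mathcal{CPP}(V_a)$. In the minimal description on $V_a$, all forms of cells therefore equal $f$ on $W$, and all outer wall forms vanish on $W$.

*Step 4: assembly.* Choose the form of one cell on each linear component, and the form from Step 2 on each nonlinear one. They agree on junctions, so they extend to a form $A_0$.

On a linear $V_j$, take the minimal description of $\gamma-A_0$. Its forms vanish on the junctions in $V_j$, so they extend by zero to the other components. This defines $\mathcal A_j$ and $\mathcal B_j$.

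Let $\tilde\gamma$ be the right-hand side of (4). For $X_j\in\mathcal{CPP}(V_j)$,

$$
\tilde\gamma\Big(\sum X_j\Big)=\sum\gamma(X_j)\ge\gamma\Big(\sum X_j\Big).
$$

The equality also shows that $\tilde\gamma(yy^\top)=f(y)$ on $V$. Then (3) and subadditivity give $\tilde\gamma\le\gamma$. □

## 5 Exactness on a linear component

Throughout this section, systems are strictly feasible and have $\mathcal L=\{0\}$.

### 5.1 Five exact types

Let $y_1,y_2,y_3$ denote independent linear forms. The following types are understood up to adding a common form to $\mathcal A$, scaling $\mathcal A$ by a positive number, and scaling members of $\mathcal B$ by positive numbers.

**(a) Single wall.** Either $\mathcal A=\{0,E\}$ and $\mathcal B=\emptyset$, or $\mathcal A=\{0\}$ and $\mathcal B=\{E\}$, with $E$ indefinite.

**(b) Star.** All forms in $\mathcal A\cup\mathcal B$ have a common linear factor.

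**(c) Polygon or tetrahedron.** Here $\mathcal A=\{0\}$. There is a full-dimensional polyhedral cone $P$, with facet inequalities $\ell_j\ge0$, that has either essential dimension three, or essential dimension four and four facets. The cone $C$ is described by $X\succeq0$ and all $(\ell_j\ell_k)\bullet X\ge0$. In essential dimension three we add $E\bullet X\ge0$ for all $E\in\mathcal{COP}(P)$ vanishing on at least five extreme rays. Up to scaling these are finitely many conics.

**(d) Octahedron.** For some nonempty $\Lambda\subseteq\{12,13,23\}$,

$$
\mathcal A=\Big\{\sum_{jk\in\Lambda}\pm y_jy_k:\text{ all signs}\Big\},\qquad\mathcal B=\{-y_jy_k:jk\notin\Lambda\}.
$$

**(e) Cube.** Here $\mathcal B=\emptyset$, and $\mathcal A$ consists of $y_1^2,y_2^2,y_3^2$ and the four forms $T_s=-\sum_{j<k}s_js_ky_jy_k$, where $s\in\{\pm1\}^3$.

Type (d) with all three pairs arises from the $\ell_1$-ball in $\mathbb R^3$. Type (e) arises from $[-1,1]^3$ with the triangle inequalities of the cut polytope.

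**Lemma 5** *Systems of types (a)–(e) are exact. In type (c), $C=\mathcal{CPP}(P)$.*

*Proof* Type (a) is (F2). For (b), as in Argue et al. (2023), let $\ell$ be the common factor, regarded also as a vector. If $X\ell\ne0$, split off $zz^\top$ with $z=X\ell/\sqrt{\ell^\top X\ell}$. The remainder is positive semidefinite with range in $\ker\ell$, where all forms vanish. If $X\ell=0$, this holds for $X$ itself.

For the other types we may omit variables on which the forms do not depend. To see this, let $\pi$ project onto the others, and suppose $X=GG^\top$ and $\pi X\pi^\top=HH^\top$. After padding with zero columns, $\pi GO=H$ for an orthogonal $O$. The columns of $GO$ then decompose $X$.

The tetrahedron is the theorem of Diananda (1962). Triangles and squares are treated in Anstreicher and Burer (2010). For a general polygon, let $Q\not\succeq0$ be extreme in $\mathcal{COP}(P)$.

If $Q$ has one negative eigenvalue, its hollow is $\pm N$ for an open convex cone $N$. Separating $P$ from $N$ and from $-N$ gives $m_1,m_2\in P^*$ with $m_1m_2<0$ on $\pm N$. By (F2), $Q\in\mathcal S^3_++\mathbb R_+m_1m_2$. So $Q$ is implied by the products $\ell_j\ell_k$.

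Otherwise $Q$ has one positive and two negative eigenvalues, and $P$ lies in one convex half of $\{Q\ge0\}$. Suppose $Q$ vanishes on at most four extreme rays. Choose $R$, independent of $Q$, vanishing on these. For small $\varepsilon$, all extreme rays remain in one convex half of $\{Q\pm\varepsilon R\ge0\}$. This contradicts extremality and proves (c).

The cells of (d) are *sign cones*, given by prescribing the signs of all three $(y_jy_k)\bullet X$. After sign changes of the $y_j$, the three signs agree. Nonnegative signs give a triangle. Nonpositive signs give a cone that we call a *loop*.

A positive definite matrix with nonpositive off-diagonal entries becomes diagonally dominant after a positive diagonal congruence (Berman and Plemmons 1994, Chapter 6). It is then a nonnegative combination of the $e_je_j^\top$ and $(e_j-e_k)(e_j-e_k)^\top$. By closure, loops are ROG.

In (e), fix $s$, put $z_1=s_2y_2+s_3y_3$, and define $z_2,z_3$ cyclically. If $s'$ differs from $s$ in the first sign, then

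$$
y_1^2-T_s=z_2z_3,\qquad T_s-T_{s'}=z_1^2-z_1z_2-z_1z_3.\tag{5}
$$

So the cell of $T_s$ is the loop with wall forms $-z_jz_k$. The cell of $y_1^2$ is given by the six products of distinct forms among $y_1\pm y_2$, $y_1\pm y_3$, so it is a square of type (c). The same holds for $y_2^2$ and $y_3^2$. □

### 5.2 Decomposition into blocks

A *block* is a connected component of the union of all walls. Its *block system* consists of the forms of the cells having a wall in the block, and the negatives of its outer wall forms. If a cell $D$ has a wall in the block $\beta$, let $D^\beta$ be cut out of $\mathcal S^n_+$ by the wall forms of $D$ belonging to $\beta$.

**Lemma 6** *(i) If there is only one block, the wall forms of a cell cannot be split into two nonempty classes such that hollows from different classes are disjoint.*

*(ii) The cells of the block system of $\beta$ are the cones $D^\beta$. A matrix of $D^\beta$ at which one of its wall forms vanishes lies in $D$. In particular, the block system has $\beta$ as its only block.*

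*(iii) A system is exact if and only if all its block systems are exact.*

*Proof* Put $h(E)=\{X\succ0:E\bullet X<0\}$. By (F2), two hollows meet exactly when the corresponding sets $h(E)$ meet.

(i) For each class, take the union of the sets $\{X\succ0:E\bullet X\le0\}$. These two relatively closed sets cover the block, and both meet it. They are disjoint: distinct wall forms of a cell are independent, so a common point could be perturbed into some $h(E)\cap h(E')$. This contradicts connectedness.

(ii) Suppose $X\in h(E)\cap h(E')$ for wall forms $E,E'$ of $D$. Join $X$ by segments to a point of each wall. This path avoids $\operatorname{int}D$. Projecting it towards an interior point of $D$ onto the boundary gives a path within the walls. So $E$ and $E'$ belong to the same block.

The relatively open sets $\mathcal S^n_+\setminus D^\alpha$, for different blocks $\alpha$, are therefore disjoint. A matrix of $D^\beta$ at which one of its wall forms vanishes is a limit of points of $\mathcal S^n_+\setminus D^\beta$. Hence it lies in every $D^\alpha$, and so in $D$.

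Let $A$ be the form of $D$. Its cell in the block system is contained in $D^\beta$. For the converse, let $E=A-A'$ or $E=-B$ come from the block system. The convex set $h(E)$ misses $D$, so it lies in a single set $\mathcal S^n_+\setminus D^\alpha$. Its closure meets $\beta$. If $\alpha\ne\beta$, the connected set $\beta$ meets $D^\alpha$ but not its boundary. It then lies in $\operatorname{int}D^\alpha$, a contradiction. So $E$ is nonnegative on $D^\beta$.

(iii) At an extreme matrix of $D^\beta$ of rank at least two, some wall form vanishes. By (ii), that matrix is extreme in $D$. Conversely, let all $D^\beta$ be ROG and let $Q\in\mathcal{COP}(K(D))$. By (F1), a nonempty hollow of $Q$ lies outside a single $K(D^\beta)$. Thus $Q\in(D^\beta)^*\subseteq D^*$, and $D$ is ROG by duality. □

### 5.3 The cells of an exact block

For Lemmas 7–10, assume that the system is exact and has one block. We use the following observation about a cell $D$.

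(∗∗) Let $p\in K(D)$, and let every wall form vanishing at $p$ be nonnegative at $y$. If one of them satisfies $E(y)=0$ and $p^\top Ey\ne0$, then $y\in K(D)$.

Indeed, $pp^\top+\varepsilon yy^\top$ lies in the ROG face $D\cap E^\perp$ for small $\varepsilon>0$. The only zeros of $E$ in its range are multiples of $p$ and of $y$.

Call a linear form $\ell$ a *sheet* of $D$ if it divides a wall form and $K(D)\cap\ker\ell$ has interior points in $\ker\ell$. Its *partners* are the $m$ for which $\ell m$ is a wall form. Put

$$
P_\ell=\{x:\ell(x)\ge0,\ m(x)\ge0\text{ for all partners }m\}.
$$

**Lemma 7** *Let $\ell$ be a sheet of $D$ with partner $m$.*

*(i) $P_\ell$ is full-dimensional and $P_\ell\cap\ker m$ is a facet. This facet is the closure of $K(D)\cap\ker m\cap\{\ell>0\}$. In particular, $m$ is a sheet with partner $\ell$.*

*(ii) $P_\ell\cap\ker m'\subseteq P_m$ for every other partner $m'$ of $\ell$.*

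*Proof* Clearly $K(D)\cap\{\ell>0\}\subseteq P_\ell$. We have $(\ell m)\bullet X=m(X\ell)$, and $\ell(X\ell)>0$ for $X\succ0$. Taking $X$ in the interior of $D$, and then in the relative interior of the wall, proves the first sentence of (i).

At a generic point $p$ of an open piece of $K(D)\cap\ker\ell$, only wall forms divisible by $\ell$ vanish, and no partner vanishes. So (∗∗) applies to every $y$ in the facet with $\ell(y)>0$. This proves (i).

For (ii), the relative interior of $P_\ell\cap\ker m'$ lies in $K(D)\cap\{m>0\}\subseteq P_m$. □

**Lemma 8** *Suppose the system is not a star, and let $\ell$ be a sheet of $D$ with partner $m$.*

*(i) For some partner $m'$, the forms $\ell,m,m'$ are independent.*

*(ii) The form $m$ does not change sign on any convex $\sigma\subseteq K(D)\cap\ker\ell$ having interior points in $\ker\ell$.*

*Proof* We first show that $\ker\ell\not\subseteq K(D)$ for every sheet. Suppose otherwise, and let $E$ be a wall form not divisible by $\ell$. Its hollow misses $\ker\ell$ and $\pm\operatorname{bd}P_\ell$. By (F1), it lies inside or outside $\pm P_\ell$.

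If it lies outside, then $E$ is implied by the wall forms divisible by $\ell$, since these define a ROG cone. This contradicts irredundancy. So all such hollows lie inside, and Lemma 6(i) shows that there are none. Every neighbour of $D$ again has the sheet $\ell$ and contains $\ker\ell$. Repeating the argument makes the system a star.

If (i) failed, the facet $P_\ell\cap\ker m$ would be a half-space of $\ker m$, giving $\ker m\subseteq K(D)$. If (ii) failed, the facet $P_m\cap\ker\ell$ would contain $\pm(\sigma\cap\ker m)$. It would then be a half-space of $\ker\ell$, giving $\ker\ell\subseteq K(D)$. □

Call a cell a *tile* if all its wall forms are positive at some vector. A tile exists: take the cell active at a generic strictly feasible point.

**Lemma 9** *Suppose the system is not of type (a) or (b), and let $D$ be a tile. Then $K(D)=\pm P$ for a full-dimensional polyhedral cone $P$ of essential dimension at least three. The product of any two distinct facet forms of $P$ is a wall form.*

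*Proof* Take a generic segment from a point where all wall forms are positive to a point outside $K(D)$. Let $p$ be its first point at which a wall form vanishes. Then $p$ lies on just one irreducible component of the union of the zero sets, and is a smooth point of it.

Suppose this component is a quadric $\{E=0\}$ of rank at least three. The points with $p^\top Ey\ne0$ are dense in it, so (∗∗) gives $\{E=0\}\subseteq K(D)$. By (F1), any other hollow lies in $\{E<0\}$ or in $\{E>0\}$. The first possibility contradicts irredundancy, by (F2). Lemma 6(i) then shows that $E$ is the only wall form. The same applies to the neighbour, if there is one. This is type (a).

So the component is $\ker\ell$ for a sheet $\ell$, which we sign so that all partners are positive at $p$. Put $P=P_\ell$. For each partner $m$, the cone $P_m\cap\ker\ell$ contains a neighbourhood of $p$ in $\ker\ell$. By Lemma 8(ii), all partners of $\ell$ are nonnegative on it. By Lemma 7(i), it is therefore a cone $\sigma\subseteq P\cap\ker\ell$ that does not depend on $m$.

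There are at least two partners, so by Lemma 7(ii) the cone $\sigma$ contains the relative boundary of $P\cap\ker\ell$. Lemma 8(i) and (F3) give $\sigma=P\cap\ker\ell$.

By this and Lemma 7(ii), every facet of $P$ outside $\ker m$ lies in $P_m$, and every facet of $P_m$ outside $\ker m$ lies in $P$. So $P_m=P$ by (F3). Hence all products of distinct facet forms are wall forms, and

$$
\operatorname{bd}P\subseteq K(D)\subseteq\pm P.
$$

By (F1), each hollow of a wall form lies inside or outside $\pm P$. Those of the products lie outside, so all do by Lemma 6(i). □

A *corner* of a tile is a wall $\ell_j\ell_k$ whose two facets are adjacent.

**Lemma 10** *Suppose the system is not of type (a) or (b), and let $D$ be a tile with cone $P$.*

*(i) If all corners of $D$ are outer, then $D$ is the only cell.*

*(ii) If a corner is inner, then $P$ has essential dimension three. Write its two facets as $\operatorname{cone}(v,a)$ and $\operatorname{cone}(v,b)$, modulo the lineality space. The neighbour is the loop generated by these two edges and $\operatorname{cone}(b,-a)$.*

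*(iii) A neighbour across a wall of a loop is a tile. So is a neighbour across a non-corner product wall of a tile of essential dimension three. In both cases the two edges of the wall are, up to sign, facets of the new tile's cone.*

*Proof* Write $\sigma_j=P\cap\ker\ell_j$. A neighbour $D'$ across $\ell_1\ell_2$ satisfies $K(D')\cap\ker\ell_j=\pm\sigma_j$ for $j=1,2$. So it has the sheets $\ell_1$ and $-\ell_2$, which are partners. Denote their cones by $P'$ and $P''$.

(i) The adjacency graph of the facets of $P$ is 2-connected (Balinski 1961). Hence any $x\in K(C)$ at which at most one $\ell_j$ vanishes lies in $\pm P$. If $D'$ existed, Lemmas 7(i) and 8(i) would give a facet of $P'$ in $K(C)$ whose generic points have $\ell_1>0>\ell_2$. This is impossible. So all product walls are outer, $K(C)=K(D)$, and $C=D$.

(ii) Let $\ell_1\ell_2$ be the inner corner. By Lemma 7(i),

$$
P'\cap\ker\ell_2=\sigma_2,\qquad P''\cap\ker\ell_1=-\sigma_1.
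$$

Let $\rho\ne\sigma_1\cap\sigma_2$ be a facet of $\sigma_2$. It lies in a second facet of $P'$, given by a partner $g$ of $\ell_1$. By Lemma 7(ii), $\rho\subseteq P''$. Thus $\rho\cap\sigma_1$ lies in the lineality space $\sigma_1\cap(-\sigma_1)$. So $\sigma_1\cap\sigma_2$ shares no extreme ray with another facet of $\sigma_2$. By (F3), $\sigma_2$ has essential dimension two.

Write $\sigma_1=\operatorname{cone}(v,a)$ and $\sigma_2=\operatorname{cone}(v,b)$. We have shown $b\in P''$, and symmetrically $-a\in P'$. The form $g$ vanishes on the lineality space and satisfies $g(b)=0$, $g(v)>0$ and $g(a)\le0$. Lemma 8(ii), applied to $\sigma_1$, gives $g(a)=0$.

In coordinates $x=y_1a+y_2b+y_3v$, the cell $D'$ thus has the wall forms $-y_1y_2$ and $y_2y_3$, and by symmetry $y_1y_3$. These define the stated loop. Its three edges lie in $K(D')$, the last because it lies in $P'\cap\ker g$. So $D'$ is that loop.

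(iii) Let $\ell m$ be the neighbour's wall form, and consider its edge $\sigma=P_m\cap\ker\ell$. An extreme ray of $\sigma$ outside $\ker m$ lies in a second facet of $P_m$, and so in $P_\ell$ by Lemma 7(ii). For a non-corner wall, this covers both extreme rays.

For a loop with wall forms $-z_jz_k$, take $\ell=z_1$ and $m=z_2$. The remaining ray is $\{z_1=z_2=0,\ z_3\le0\}$, and it also belongs to the edge $P_\ell\cap\ker m$.

In both cases $\sigma\subseteq P_\ell$. Near a generic point of $\sigma$, on the side $\ell>0$, all wall forms are therefore positive. So the neighbour is a tile. Since $\ell m\ge0$ on its full-dimensional cone, neither factor changes sign there, and the two edges are facets. □

### 5.4 The classification

It remains to restrict the cones that can occur as a single tile. We project from a point, a classical device in the study of varieties of minimal degree.

**Lemma 11** *Let $P$ be a full-dimensional polyhedral cone of essential dimension $d\ge4$. If finitely many linear inequalities cut $\mathcal{CPP}(P)$ out of $\mathcal S^n_+$, then $d=4$ and $P$ has four facets.*

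*Proof* Restricting to a subspace, we may assume that $P$ is pointed. We show that any two facets $\sigma_1,\sigma_2$ are adjacent. Let $v$ span an extreme ray of $\sigma_1$ outside $H=\operatorname{span}\sigma_2$. Let $\tau$ be the projection of $\sigma_1$ along $v$ onto $H$. It is a pointed cone that spans the hyperplane $L=H\cap\operatorname{span}\sigma_1$ of $H$, and it contains $\sigma_2\cap L=\sigma_1\cap\sigma_2$.

The face $\mathcal{CPP}(\sigma_1\cup\sigma_2)$ of $\mathcal{CPP}(P)$ is exposed by $\ell_1\ell_2$ and contains a positive definite matrix. Its dual is therefore $\mathcal S^n_++\Gamma$ for a polyhedral cone $\Gamma$ (Rockafellar 1970, Theorem 20.1). Suppose $R\succeq0$, $G\in\Gamma$ and $(R+G)v=0$. Evaluating at $v$ gives $R(v)=0$, so $Rv=Gv=0$.

Put $K'=\pm(\sigma_2\cup\tau)\subseteq H$. Forms with $v$ in their kernel correspond to forms on $H$. Hence $\mathcal{COP}(K')$ is the semidefinite cone on $H$ plus a polyhedral cone. So $\mathcal{CPP}(K')$ is the only cell of a strictly feasible exact system on $H$.

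The boundary of $K'$ lies in finitely many hyperplanes. Moreover, $K'$ contains no hyperplane of $H$, because $\sigma_2$ and $\tau$ are pointed and $\dim L\ge2$. So the system has a block, and by Lemma 6(ii) it is not of type (a) or (b). Lemmas 6 and 9 give a cone $P'$ of essential dimension at least three with

$$
\operatorname{bd}P'\subseteq K'\subseteq\pm P'.
$$

Choose its sign so that $\sigma_2\subseteq P'$. Every facet of $P'$ outside $L$ lies in $\pm\sigma_2$. It lies in $\sigma_2$, since $P'\cap(-\sigma_2)$ is contained in the lineality space of $P'$. By (F3), $P'=\sigma_2$. Thus $\tau\subseteq\pm\sigma_2$, so $\sigma_1\cap\sigma_2$ spans $L$, as claimed.

For $d=4$, the adjacency graph of the facets is planar and complete, so there are four facets. The hypothesis passes to each face of $P$ within its span. If $d\ge5$, a five-dimensional face therefore has pairwise adjacent simplicial facets, and so is simplicial.

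But $\mathcal{COP}(\mathbb R^5_+)$ has infinitely many extreme rays outside $\mathcal S^5_+$, namely the diagonal scalings of the Horn matrix (Hall and Newman 1963). It is not the sum of $\mathcal S^5_+$ and a polyhedral cone. □

**Theorem 12** *A strictly feasible system with $\mathcal L=\{0\}$ is exact if and only if each of its block systems is of one of the types (a)–(e).*

*Proof* Sufficiency follows from Lemmas 5 and 6. For necessity, Lemma 6 allows us to assume that there is one block. Suppose it is not of type (a) or (b). If all corners of some tile are outer, Lemmas 10(i), 11 and 5 give type (c). Otherwise there are two cases.

*Case 1: some tile $D$ with an inner corner is not a triangle.* Work modulo the lineality space of its cone $P$. Let the extreme rays be $u,a,\dots,b,v$ in cyclic order, where $a\ne b$ and the corner at $u$ is inner. Let $\ell$ be the facet form of $e=\operatorname{cone}(u,v)$, and normalize $\ell(a)=\ell(b)=1$.

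To each cell $D'$ with sheet $\ell$ and $e\subseteq K(D')$, assign the region $\Pi(D')$ in which its cone $P_\ell$ meets $\{\ell=1\}$. For generic $p\in e$ and $y\in\Pi(D')$, we have $pp^\top+\varepsilon yy^\top\in D'$ for small $\varepsilon>0$. So a form that is nonnegative on $D'$ and vanishes on $e$ is nonnegative on $\Pi(D')$. This has two consequences:

- Regions of different cells have disjoint interiors, since the difference of their forms separates them.
- If $\ell m$ is an outer wall form, then $m\ge0$ on all regions.

The region $\Pi(D)$ has recession cone $e$. The loop across the corner at $u$ has region $a+\operatorname{cone}(u,-v)$. A partner $m$ defining a bounded side of $\Pi(D)$ satisfies $m(-v)<0$, so its wall is inner.

By Lemma 10(iii), the neighbour across this wall is a tile. Its region has recession cone $e$ or $-e$. Planar regions with the same two-dimensional recession cone overlap. So the recession cone is $-e$, and there is only one such neighbour. Hence $\Pi(D)$ has one bounded side, and $P$ is a quadrilateral.

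The partner defining $\operatorname{cone}(v,b)$ is negative at $-u$. So the corner at $v$ is inner, and its loop has region $b+\operatorname{cone}(v,-u)$. The second tile's region contains $[a,b]-e$, and the other three regions cover the rest of the plane. Its cone is therefore $\operatorname{cone}(a,b,-u,-v)$.

Repeating this along the other edges determines all six neighbours of $D$. Choose coordinates with $P=\{y_1\ge|y_2|,|y_3|\}$. Then $D$ and its neighbours are the seven cells of (e), which cover $\mathcal S^n_+$.

The forms of the three tiles differ by positive multiples of $y_j^2-y_k^2$. The cyclic sum of the differences is zero, so the multiples are equal. We may thus normalize these forms to $y_1^2,y_2^2,y_3^2$. The form $T$ of a loop satisfies $y_1^2-T=c_1z_2z_3$ and $y_2^2-T=c_2z_1z_3$. Subtracting and using (5) gives $c_1=c_2=1$. This is type (e).

*Case 2: every tile with an inner corner is a triangle.* Start from one, with cone $\{y_1,y_2,y_3\ge0\}$. By Lemma 10(ii), crossing an inner wall of a triangle reverses one sign and leads to a loop. By Lemma 10(iii), crossing an inner wall of a loop leads to a tile with an inner corner. That tile is the triangle spanned by the two edges, so again one sign is reversed.

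All cells are therefore sign cones, and the outer wall forms are among the $y_jy_k$. Let $\Lambda\ne\emptyset$ consist of the remaining pairs. Forms of neighbours differ by a multiple of some $y_jy_k$ with $jk\in\Lambda$. Summing these differences around four-cycles of sign cones shows that the size of the multiple depends only on $jk$. Rescaling the $y_j$ gives type (d). □

## 6 The characterization and its consequences

We replace $\mathbb R^n$ by the range of a matrix of maximal rank in $\Sigma$. This loses no feasible vector or matrix, and makes $\Sigma$ contain a positive definite matrix.

**Theorem 13** *Under Assumption 1, the Shor relaxation is exact if and only if the following hold.*

*(i) $\mathcal L$ is the space of all quadratic forms vanishing on a linear join of real varieties of minimal degree.*

*(ii) Each associated system splits as in (4). For each linear component $V_j$, the forms defining $\gamma_j$ vanish on all other components and restrict on $V_j$ to a strictly feasible system whose block systems are of types (a)–(e).*

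*Proof* Combine Lemma 2 with Theorems 4 and 12. □

For strictly feasible problems, the condition of Bomze and Gabl permits only blocks of type (a). The next corollary gives a setting in which nothing else can occur.

**Corollary 1** *Let Assumption 1 hold with $J=\emptyset$, and let no constraint be redundant for $\mathcal F_{\rm Shor}$. Suppose no matrix $b_jA_i-b_iA_j$ has rank two. Then the relaxation is exact if and only if at most two constraints are binding at each positive definite feasible matrix.*

*Proof* Near a positive definite point, $\mathcal F_{\rm Shor}$ is a full-dimensional polyhedron. The cells are the cones over its facets with $b_i\ne0$, so wall forms are multiples of the matrices $b_jA_i-b_iA_j$. Three constraints are binding at such a point exactly when a facet has two ridges through it. If all binding constraints have $b_i=0$, we can scale the point up until another becomes binding.

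The stated condition thus means that no cell has two walls that meet, that is, every block is a single wall. Blocks of types (b)–(e) have wall forms of rank two and cannot occur. □

**Corollary 2** *Consider quadratic inequalities, possibly with linear terms, on the unit sphere of $\mathbb R^d$, $d\ge2$. Suppose they hold strictly at some point of the sphere. The Shor relaxation is exact if and only if they hold on the whole sphere.*

*Proof* After homogenization, $V$ is a single nonlinear quadric. Theorem 13 then says that exactness is equivalent to $C=\Sigma$. □

**Example 1** Strict feasibility cannot be omitted. In $\mathbb R^4$, impose $\|x\|^2=1$, $x_1x_3=x_2x_4=0$, and $x_ix_j\le0$ for the other four pairs. The relaxation is exact, by the diagonal dominance argument in Lemma 5. However, the equalities give the sparsity pattern of a four-cycle, and such a pattern defines a ROG cone if and only if its graph is chordal (Agler et al. 1988). So condition (i) fails.

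**Example 2** Let $G$ be a graph on $\{1,\dots,n\}$. Intersect the $\ell_1$-ball with the complementarity constraints $x_ix_j=0$ for all non-edges $ij$. Write the norm constraint as $\sum_ix_i^2+2\sum_{ij\in G}\pm x_ix_j\le1$ for all signs. The relaxation is

$$
\Big\{X\succeq0:\ \sum_{i,j}|X_{ij}|\le1,\quad X_{ij}=0\text{ for all non-edges }ij\Big\}.
$$

Semidefinite bounds over the $\ell_1$-ball are studied in Pınar and Teboulle (2006). We claim that this relaxation is exact if and only if every cycle of $G$ is a triangle.

Condition (i) says that $G$ is chordal. The components are then the coordinate subspaces of the maximal cliques. Condition (ii) requires each wall form $x_ix_j$ to vanish on the other components, so no edge lies in two maximal cliques.

Cliques of sizes two and three give types (a) and (d). A larger clique gives a single block, since all walls contain the identity. That block has the inner wall forms $x_1x_2$ and $x_3x_4$, so it is not on the list.

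These restrictions together say that every cycle is a triangle. When they hold, $\gamma$ splits as in (4) with $A_0$ the identity. In this family, exponentially many inequalities can be binding at one feasible matrix.

## 7 Conclusion

For bounded relaxations with strictly feasible inequalities, we have characterized exactness for all objectives, allowing any finite number of equalities and arbitrary right-hand sides. The equalities must be exact on their own, and the inequalities act separately on the linear components of their zero set. There the non-intersecting walls of Bomze and Gabl are joined by four further types of block.

The classification does not cover exactness for a single objective, unbounded relaxations, or problems without a strictly feasible point. Example 1 shows that the last case contains further exact families.
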